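\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\numberwithin{equation}{section}
\newtheorem{theo}{Theorem}[section]
\newtheorem{cor}{Corollary}[section]
\newtheorem{lem}{Lemma}[section]
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\hc}{\mathcal{H}}
\newcommand{\gc}{\mathcal{G}}
\newcommand{\nc}{\mathcal{N}}
\newcommand{\tc}{\mathcal{T}}
\newcommand{\CV}{\mathrm{CV}}
\newcommand{\pf}{\noindent{\bf Proof.} }
\newcommand{\cqfd}{\hfill$\Box$\medskip}

\begin{document}

\title{\textbf{Kernels for which weighted uniform rates hold with deterministic bandwidths but fail under cross-validation}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Dony and Einmahl (2006) obtained the weighted sup-norm rate of a kernel density estimator uniformly over bandwidths between two negative powers of the sample size $n$. Their kernels have compact support, and the class of translates and dilates has polynomial covering numbers. We ask how far these two assumptions can be relaxed, keeping their conditions on the density, the weight and the bandwidth range. Consider continuous, compactly supported kernels for which only the translates are required to have polynomial covering numbers. The rate holds for all such kernels, uniformly over a given set of bandwidths, if and only if the size of that set is polynomially bounded in $n$. In particular, it holds along every deterministic bandwidth sequence. Yet for any prescribed rate there is such a kernel, smooth away from the origin, for which least squares cross-validation gives a slower rate, almost surely and for every bounded density. Finally, a single smooth density shows that the weighted results fail for every kernel with unbounded essential support.
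\end{abstract}

\noindent\textbf{Keywords:} kernel density estimator, weighted uniform consistency, uniform in bandwidth, cross-validation, covering numbers, lower bounds.\smallskip\\
\noindent\textbf{AMS Subject Classifications:} 60F15, 62G07, 62G20.

\section{Introduction}

Consider independent observations $X,X_1,X_2,\ldots$ from a bounded density $f$ on $\R^d$. By a kernel we mean a bounded probability density $K$ on $\R^d$. The associated estimator and its stochastic error are
$$f_{n,h}(t)=\frac1{nh}\sum_{i=1}^nK\Big(\frac{X_i-t}{h^{1/d}}\Big),\qquad D_{n,h}(t)=f_{n,h}(t)-\E f_{n,h}(t).$$
A random bandwidth is always substituted after the expectation has been taken.

For deterministic bandwidths $h_n$, Gin\'e and Guillou \cite{GG} proved under regularity conditions that $\|D_{n,h_n}\|_\infty$ has order $\sqrt{|\log h_n|/nh_n}$. Gin\'e, Koltchinskii and Zinn \cite{GKZ} determined when this order survives multiplication by an unbounded weight $\psi$. To cover bandwidths computed from the data, one needs bounds that are uniform in $h$. These were given by Einmahl and Mason \cite{EM05} without weights and by Dony and Einmahl \cite{DE} with weights. Later work includes exact constants on compact sets \cite{VV}, distributions without a density \cite{KSRW} and relative deviation bounds \cite{Por}.

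The proofs of these uniform results use covering numbers of a class containing both the translates and the dilates of $K$. For one bandwidth, only the translates matter. This raises the question whether the dilates are needed for the result or only for its proof. We show that without them the result fails as badly as it can for a continuous kernel, and that a standard bandwidth selector exhibits the failure. We also show that compact support, which is assumed in \cite{GKZ,DE} but not in the unweighted theorem of \cite{EM05}, cannot be replaced by any rate of decay.

We now describe the setting, writing $|\cdot|$ for the maximum norm on $\R^d$ and $x^{(j)}$ for the coordinates of $x$.

\paragraph{Assumptions on the kernel.} For a class of functions $\gc$, let $\nc(\epsilon,\gc)$ be the supremum, over all probability measures $Q$, of the number of $L_2(Q)$-balls of radius $\epsilon$ required to cover $\gc$. The class has \emph{polynomial covering numbers} if $\nc(\epsilon,\gc)\le A\epsilon^{-\nu}$, $0<\epsilon<1$, for some $A,\nu$. A kernel supported in $[-1/2,1/2]^d$ is \emph{regular}, as in \cite{DE}, if
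$$\{K((\cdot-t)/h^{1/d}):t\in\R^d,\ h>0\}$$
is pointwise measurable and has polynomial covering numbers. We call a kernel supported in $[-1/2,1/2]^d$ \emph{translation regular} if it is continuous and
$$\tc_K=\{K(\cdot-t):t\in\R^d\}$$
has polynomial covering numbers. Note that for each fixed $h$, the class $\{K((\cdot-t)/h^{1/d}):t\in\R^d\}$ has the same covering numbers as $\tc_K$.

\paragraph{Assumptions on the density and the weight.} The pair $(f,\psi)$ is \emph{admissible} if it satisfies the conditions of \cite{DE}, which can be summarized as follows.
\begin{itemize}
\item[$(A.i)$] The set $B_f=\{f>0\}$ is open, $f$ and $\psi$ are positive and continuous on $B_f$, and $\psi f^\beta$ is bounded for some $0<\beta<1/2$.
\item[$(A.ii)$] For each $\delta>0$ there are $c,h_0>0$ such that for $x,y\in B_f$ with $|x-y|\le h_0$,
$$c^{-1}f^{1+\delta}(x)\le f(y)\le cf^{1-\delta}(x),\quad c^{-1}\psi^{1-\delta}(x)\le\psi(y)\le c\psi^{1+\delta}(x).$$
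\item[$(A.iii)$] For each $r>0$, the ratios $f(y)/f(x)$ and $\psi(y)/\psi(x)$ tend to $1$ as $h\to0$, uniformly over $x,y\in B_f$ with $|x-y|\le h$ and $\psi(x)\le h^{-r}$.
\end{itemize}
Sup-norms involving $\psi$ are taken over $B_f$.

\paragraph{Assumptions on the bandwidths.} Throughout, $a_t$ and $b_t$ are decreasing functions, regularly varying with indices $-\alpha$ and $-\mu$, where $0<\mu<\alpha<1$. We assume that $\lambda(t)=\sqrt{ta_t|\log a_t|}$ is strictly increasing.\medskip

Theorems 1.1 and 1.2 of \cite{DE} state that for a regular kernel and an admissible pair,
$$\Delta_n(K):=\sup_{a_n\le h\le b_n}\sqrt{\frac{nh}{|\log h|}}\,\|\psi D_{n,h}\|_\infty$$
is stochastically bounded if
\begin{equation}\label{T1}
\limsup_{t\to\infty}t\,\PP\{\psi(X)>\lambda(t)\}<\infty,
\end{equation}
and is almost surely $O(1)$ if
\begin{equation}\label{T2}
\int_1^\infty\PP\{\psi(X)>\lambda(t)\}\,dt<\infty.
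\end{equation}
Our first result says what remains true for translation regular kernels. For non-empty, finite, non-random sets $\hc_n\subset[a_n,b_n]$, put
$$\ell_n=\log(n\vee\#\hc_n),\qquad\Gamma_n=\max_{h\in\hc_n}\sqrt{\frac{nh}{\ell_n}}\,\|\psi D_{n,h}\|_\infty.$$

\begin{theo}\label{th1}
Let $K$ be translation regular and $(f,\psi)$ admissible. The following statements hold in probability under (\ref{T1}), and almost surely under (\ref{T2}):
\begin{itemize}
\item[(a)] $\Gamma_n=O(1)$;
\item[(b)] $\Gamma_n\to0$ if $\ell_n/\log n\to\infty$;
\item[(c)] $\sup_{a_n\le h\le b_n}\|\psi D_{n,h}\|_\infty\to0$.
\end{itemize}
\end{theo}

By (a), every deterministic sequence $h_n\in[a_n,b_n]$ gives the usual order $\sqrt{|\log h_n|/nh_n}$. For general bandwidth sequences, (c) gives consistency but no rate. Our main result is that no rate is available, even for the least squares cross-validation rule of Rudemo \cite{Rud} and Bowman \cite{Bow}. This rule minimizes
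$$\CV_n(h)=\int f_{n,h}^2(t)\,dt-\frac2{n(n-1)h}\sum_{i\ne j}K\Big(\frac{X_i-X_j}{h^{1/d}}\Big).$$

\begin{theo}\label{th2}
Let $\delta_n$ and $\eta_n$ be positive sequences with $\delta_n\to0$. There is a symmetric, translation regular kernel $K$, infinitely differentiable on $\R^d\setminus\{0\}$, with the following property. Let $f$ be any bounded density, let $I_n\subset[a_n,b_n]$ be non-random closed intervals of length at least $\eta_n$ for large $n$, and let $\hat h_n$ minimize $\CV_n$ over $I_n$. Then with probability one,
$$\delta_n^{-1}\max_{1\le i\le n}D_{n,\hat h_n}(X_i)\longrightarrow\infty\quad\textrm{and}\quad\delta_n^{-1}\int D_{n,\hat h_n}^2(t)\,dt\longrightarrow\infty.$$
In particular, $\delta_n^{-1}\|\psi D_{n,\hat h_n}\|_\infty\to\infty$ almost surely whenever $(f,\psi)$ is admissible.
\end{theo}

\paragraph{Remark.} With $\eta_n=1/n$ one can take $I_n=[a_n,b_n]$. At the other extreme, with $\eta_n=e^{-n}$, we get a data-driven bandwidth within $e^{-n}$ of a deterministic one. It does not depend on the location, and it still destroys the rate.

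The second limit should be compared with the asymptotic optimality of cross-validation, which Stone \cite{Sto} proved for H\"older continuous kernels. Take $\delta_n=1/\log n$ and a Lipschitz density. Then the integrated squared error at $\hat h_n$ eventually exceeds $1/\log n$. At any deterministic $h_n\in[a_n,b_n]$ it is bounded by a negative power of $n$, by Lemma \ref{basic} below.\medskip

The next result covers the range between one bandwidth and an interval. It shows that the convergence in Theorem \ref{th1}(b) can be arbitrarily slow when $\ell_n\le na_n$, however the candidate bandwidths are placed.

\begin{theo}\label{th3}
Given $\delta_n\to0$ and finite sets $\hc_n\subset[a_n,b_n]$, the kernel in Theorem \ref{th2} can be chosen to have the following property as well. Let $f$ be a bounded density that is positive and continuous at a point $t$. Then with probability one, for all large $n$ satisfying $\delta_n\ell_n\ge\log n$, there is an $h\in\hc_n$ with
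$$|D_{n,h}(t)|\ge\delta_n\min\Big\{1,\sqrt{\ell_n/nh}\Big\}.$$
\end{theo}

\begin{cor}\label{cor}
Let $(f,\psi)$ be admissible and satisfy (\ref{T1}), and let $\hc_n$ be arbitrary non-empty, non-random subsets of $[a_n,b_n]$. Then
$$\sup_{h\in\hc_n}\sqrt{\frac{nh}{|\log h|}}\,\|\psi D_{n,h}\|_\infty=O_\PP(1)$$
holds for every translation regular kernel if and only if $\log\#\hc_n=O(\log n)$.
\end{cor}

Thus, for this class of kernels, a bandwidth selector may be allowed $O(\log n)$ binary digits and no more. For instance, rounding $\hat h_n$ to a multiple of $1/n$ in $[a_n,b_n]$ restores the rate that is lost in Theorem \ref{th2}.

Our last result concerns the support of the kernel.

\begin{theo}\label{th4}
Let $f(x)$ be proportional to $\exp(-\sum_{j=1}^d\cosh x^{(j)})$, and let $\psi=f^{-\beta}$ with $0<\beta<(1-\alpha)/2$. This pair is admissible and satisfies (\ref{T1}) and (\ref{T2}). If $K$ is any kernel with $\int_{|x|>R}K(x)\,dx>0$ for all $R$, then for every $n\ge1$ and $h>0$ we have $\|\psi D_{n,h}\|_\infty=\infty$ almost surely.
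\end{theo}

The example in Theorem \ref{th2} starts from a classical fact: the translates of a cosine span a two-dimensional space, whereas its dilates shatter arbitrarily large sets. Sontag \cite{Son} used a small oscillating perturbation in this way to obtain neural networks of infinite VC dimension. We superpose infinitely many oscillations, arranged so that at any precision at most two of them escape a Lipschitz bound, and we prove that cross-validation selects a resonant bandwidth. The complexity of the kernel also appears in the upper bounds for bandwidth selection of Devroye and Lugosi \cite{DL}. An interaction between the tails of $K$ and $f$, related to Theorem \ref{th4}, was studied for Kullback--Leibler loss by Hall \cite{Hall}. We are not aware of earlier lower bounds of the kind given here.

The four theorems are proved in Sections 2--5. Theorem \ref{th1} follows from the results of \cite{DE} by a domination argument. The construction is in Section 3, and Section 4 combines it with Sudakov minoration.

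\section{Proof of Theorem 1.1}

We write $P$ for the law of $X$ and $P_n$ for the empirical measure. For a bounded integrable function $g$, set
$$g_h(x)=\frac1hg\Big(\frac x{h^{1/d}}\Big),\qquad f^g_{n,h}(t)=\frac1n\sum_{i=1}^ng_h(X_i-t),$$
and let $\bar f^g_h=\E f^g_{n,h}$ and $D^g_{n,h}=f^g_{n,h}-\bar f^g_h$. We omit the superscript when $g=K$. The positive constants $c,C$ may change from line to line. We take $n$ so large that $(\mu/2)\log n\le|\log h|\le\log n$ on $[a_n,b_n]$.

We use two standard inequalities. Let $\gc$ be a pointwise measurable class with $|g|\le U$ and $Pg^2\le\sigma^2$ for all $g\in\gc$, and let $Z=\sup_{g\in\gc}n|P_ng-Pg|$. Talagrand's inequality, in the form given by Massart \cite{Mas}, states that
\begin{equation}\label{tal}
\PP\Big\{|Z-\E Z|>\tfrac12\E Z+C\big(\sqrt{n\sigma^2x}+Ux\big)\Big\}\le2e^{-x},\quad x>0.
\end{equation}
If also $\sigma<U$ and $\nc(\epsilon U,\gc)\le(A/\epsilon)^\nu$ for $0<\epsilon<1$, where $A\ge5$ and $\nu\ge1$, then
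\begin{equation}\label{mom}
\E Z\le C\Big(\sqrt{\nu n\sigma^2\log(AU/\sigma)}+\nu U\log(AU/\sigma)\Big);
\end{equation}
see (2.16) in \cite{GKZ}. In both inequalities $C$ is universal.

Let $K_0$ be the indicator of $[-1/2,1/2)^d$, which is a regular kernel. For an admissible pair and $B=B_f$, we have for large $n$
\begin{equation}\label{var}
\inf_B\psi>0,\qquad\psi^2(t)\bar f_h^{K_0}(t)\le C_0\quad(t\in B,\ h\le b_n).
\end{equation}
The first relation follows from $(A.ii)$ with $x=y$. The second follows from $(A.i)$ and $(A.ii)$ with $\delta=1-2\beta$. Note that (\ref{var}) also holds for any bounded density with $\psi\equiv1$ and $B=\R^d$.

\begin{lem}\label{basic}
Assume (\ref{var}). Let $g$ be continuous, with $|g|\le\tau K_0$ and $\nc(\epsilon,\tc_g)\le A\epsilon^{-\nu}$ for $0<\epsilon<1$. For large $n$, each $h\in[a_n,b_n]$ and each $\ell\ge\log n$, we have with probability at least $1-2e^{-3\ell}$,
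$$\psi(t)|D^g_{n,h}(t)|\le\frac{C_1\sqrt{\log n}+C_2\tau\sqrt\ell}{\sqrt{nh}}\quad\textrm{for all $t\in B$ with }\psi(t)\le\sqrt{nh/\ell}.$$
Here $C_1$ depends on $g$ only through $\tau,A,\nu$. Neither $C_2$ nor the threshold for $n$ depends on $g$.
\end{lem}
\pf Let $\gc$ consist of the functions $\psi(t)g((\cdot-t)/h^{1/d})$ for these $t$. We may assume that it is not empty. It is pointwise measurable by continuity, and we can take $U=\tau\sqrt{nh/\ell}$ and $\sigma^2=C_0\tau^2h$. Since $nh/\ell\ge\inf\psi^2$, we have $\sigma<U$ for large $n$. Discretizing the scalar factor $\psi(t)$ gives $\nc(\epsilon U,\gc)\le A'\epsilon^{-\nu-1}$, with $A'$ depending only on $\tau,A,\nu$. As $\log(U/\sigma)=O(\log n)$ and $\ell\ge\log n$, (\ref{mom}) yields $\E Z=O(\sqrt{nh\log n})$. Now apply (\ref{tal}) with $x=3\ell$ and divide by $nh$.\cqfd

Where the weight is large, no entropy bound is needed. If $|g|\le\tau K_0$, then $|D^g_{n,h}|\le\tau(f^{K_0}_{n,h}+\bar f^{K_0}_h)$, and so by (\ref{var}),
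\begin{equation}\label{dom}
\psi(t)|D^g_{n,h}(t)|\le\tau\psi(t)|D^{K_0}_{n,h}(t)|+2\tau C_0/\psi(t),\quad t\in B.
\end{equation}
Use (\ref{dom}) when $\psi(t)>\sqrt{nh/\ell_n}$, and Lemma \ref{basic} with $\ell=\ell_n$ otherwise. Since $\#\hc_n\,e^{-3\ell_n}\le n^{-2}$, the Borel--Cantelli lemma shows that for $g$ as in Lemma \ref{basic}, almost surely for large $n$,
\begin{equation}\label{grid}
\max_{h\in\hc_n}\sqrt{\frac{nh}{\ell_n}}\,\|\psi D^g_{n,h}\|_\infty\le\big(C_1+\tau\Delta_n(K_0)\big)\sqrt{\frac{\log n}{\ell_n}}+(C_2+2C_0)\tau.
\end{equation}
Taking $g=K$ and applying the results of \cite{DE} to $K_0$, we obtain (a).

Next fix $\tau>0$. Let $K'$ be the piecewise multilinear interpolant of $K$ on a grid of $[-1/2,1/2]^d$ so fine that $g=K-K'$ satisfies $|g|\le\tau K_0$. The function $K'$ is continuous and has a semialgebraic subgraph, so it is a multiple of a regular kernel (see condition (K) in \cite{GKZ}). By \cite{DE}, its contribution to the quantities in (b) and (c) tends to zero. The class $\tc_g$ has polynomial covering numbers. Hence the contribution of $g$ is at most $C\tau+o(1)$, with $C$ independent of $\tau$, by (\ref{grid}) in case (b) and by (\ref{dom}) in case (c). Letting $\tau\to0$ completes the proof.\cqfd

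\paragraph{Remark.} If $K$ is also H\"older continuous, then the conclusions of \cite{DE} hold in full. Indeed, round $h$ up to a point $h'$ of a grid of $[a_n,b_n]$ with mesh $n^{-q}$. For $q$ large, $K_h=K_{h'}+g_{h'}$ with $|g|\le K_0/n$, so (a) and (\ref{dom}) apply. The kernel of the next section is therefore necessarily not H\"older continuous.

\section{Proof of Theorem 1.2}

Increasing $\delta_n$ strengthens Theorems \ref{th2} and \ref{th3}, so we assume from now on that $\delta_n\ge1/\log n$ for $n\ge2$. We first find frequencies at which nearly all the observations are in phase.

\begin{lem}\label{align}
There are integers $R_n$, depending only on $n$ and $d$, such that for every bounded density the following holds almost surely for large $n$. Every block of $R_n$ consecutive integers contains an $s$ such that
$$\cos\big(2\pi s(X_i^{(1)}-X_j^{(1)})\big)\ge1/2\quad\textrm{whenever }i,j\le n\textrm{ and }|X_i|,|X_j|\le n.$$
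\end{lem}
\pf Let $O=(-1/12,1/12)^n$, viewed as a subset of the torus $(\R/\mathbb Z)^n$. Let $G_R$ be the Borel set of points $y$ of the torus such that every block of $R$ consecutive integers contains an $s$ with $sy\in O$. If $1,y_1,\ldots,y_n$ are rationally independent, then by Kronecker's theorem the open sets $O-sy$, $s=0,1,\ldots$, cover the torus. Finitely many of them do so, which shows that $y\in G_R$ for some $R$. Hence we can choose $R_n$ so that the complement of $G_{R_n}$ has Lebesgue measure at most $n^{-(d+2)n}$.

Let $Y_i=X_i^{(1)}$ modulo $1$ if $|X_i|\le n$, and let $Y_i$ be an auxiliary independent uniform variable otherwise. The $Y_i$ are independent, with density at most $(2n)^d\|f\|_\infty+1$, which is below $n^{d+1}$ for large $n$. Thus $\PP\{(Y_1,\ldots,Y_n)\notin G_{R_n}\}\le n^{-n}$, and the Borel--Cantelli lemma applies.\cqfd

\paragraph{Construction of the kernel.} Let $w$ be the probability density proportional to $\exp(-1/(1-4\,x\cdot x))$ on $\{x\cdot x<1/4\}$ and equal to zero elsewhere. It is smooth, and it is regular because it is a bounded monotone function of a polynomial. Set
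$$v_k(x)=k^dw(kx),\qquad w_k(x)=v_k(x)\cos(2\pi m_kx^{(1)}),\qquad S_k=w+\sum_{j=1}^k\gamma_jw_j.$$
The amplitudes $\gamma_k$ and frequencies $m_k$ are defined recursively, together with sample sizes $n_k$. Start with $\gamma_1=1/4$, $\gamma_2=4^{-d-2}$ and $n_0=m_0=1$. At step $k\ge1$, the numbers $\gamma_1,\ldots,\gamma_{k+1}$ and the function $S_{k-1}$ are known, and we proceed as follows.
\begin{itemize}
\item[1.] Choose $n_k>n_{k-1}$ such that $\delta_n\le\gamma_{k+1}^4$ for all $n>n_k$.
\item[2.] By uniform continuity, choose $0<\rho_k\le\frac12\min_{n\le n_k}\eta_n$ such that
\begin{equation}\label{freeze}
\|(S_{k-1})_h-(S_{k-1})_{h'}\|_\infty\le1/n_k
\end{equation}
whenever $h,h'\in[1/n_k,1]$ and $|h-h'|\le\rho_k$.
\item[3.] Choose an integer $m_k>m_{k-1}$ with $m_k\ge(4k)^{d+1}$ and $m_k\rho_k/d\ge1+\max_{n\le n_k}R_n$.
\item[4.] Set $\gamma_{k+2}=\gamma_{k+1}/m_k$.
\end{itemize}
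Since $\gamma_{j+1}/\gamma_j\le4^{-d-1}$, we have $j^{2d}\gamma_j\le4^{-j}$. Moreover, for $k\ge2$,
$$\theta_k:=\sum_{j>k}j^d\gamma_j\le2(k+1)^d\gamma_k/m_{k-1},$$
so that
\begin{equation}\label{theta}
\theta_k=o(\gamma_k)\quad\textrm{and}\quad\theta_k\le C/m_{k-1}.
\end{equation}
As $|w_j|\le j^dw$, the $S_k$ converge uniformly to a function $S_\infty$. We have $2w/3\le S_k\le4w/3$ and $|S_\infty-S_k|\le\theta_kw$. Define
$$K=c_0S_\infty,\qquad c_0=1\Big/\int S_\infty.$$
This is a symmetric continuous kernel. It is smooth away from the origin, where the series is locally finite.

\begin{lem}\label{entropy}
There are $A,\nu$ such that $\nc(\epsilon,\tc_{S_l})\le A\epsilon^{-\nu}$ for $0<\epsilon<1$ and all $0\le l\le\infty$. In particular, $K$ is translation regular.
\end{lem}
\pf Fix $Q$ and $\epsilon<\theta_2$, and choose $k\ge3$ with $\theta_k\le\epsilon<\theta_{k-1}$. By (\ref{theta}), $m_{k-2}\le C/\epsilon$. We divide the terms of $S_l$ into three groups, some of which may be empty, and cover the translates of each to precision $C\epsilon$.

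The terms with $j>k$ have a sum bounded by $C\epsilon$, so one ball suffices.

For $j=k-1$ and $j=k$, a translate of $\gamma_jw_j$ has the form
$$x\mapsto j^d\gamma_j\,w(j(x-t))\cos(2\pi m_jx^{(1)}-\phi),\qquad0\le\phi<2\pi.$$
Since $w$ is regular, discretizing $\phi$ covers these functions by $C\epsilon^{-\nu_0-1}$ balls, where $C$ and $\nu_0$ depend only on $w$.

The sum of $w$ and the terms with $j\le k-2$ is bounded by $CK_0$ and has Lipschitz constant at most $Cm_{k-2}\le C/\epsilon$. Partition $\R^d$ into unit cubes. At most $3^d\epsilon^{-2}$ of them have a threefold enlargement of $Q$-measure greater than $\epsilon^2$. For $t$ in these cubes, use a grid of mesh $\epsilon^2$. For all other $t$, the translate has $L_2(Q)$-norm at most $C\epsilon$. This requires $C\epsilon^{-2-2d}$ balls.

Multiplying these bounds proves the lemma.\cqfd

Now fix a bounded density $f$. In the rest of this section and in the next, $k=k(n)$ is defined by $n_{k-1}<n\le n_k$. For large $n$,
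\begin{equation}\label{slow}
\gamma_k^4\ge\delta_n\ge1/\log n.
\end{equation}
Hence $k=O(\log\log n)$, and $r_n:=\sqrt{\log n/na_n}$ is $o(\gamma_k)$. Until the end of this section, all $O$ and $o$ statements hold almost surely, and uniformly in $h\in[a_n,b_n]$ when $h$ is not specified.

Theorem 1 of \cite{EM05}, applied to $w$, gives $\|D^w_{n,h}\|_\infty=O(\sqrt{\log n/nh})$ uniformly in $\log n/n\le h\le1$. Since $(v_k)_h=w_{h/k^d}$, where the subscript denotes rescaling, it follows that
\begin{equation}\label{bdd}
\|D^g_{n,h}\|_\infty=o(1)\quad\textrm{and}\quad\|f^g_{n,h}\|_\infty=O(1)\quad\textrm{for }g\in\{w,v_k\}.
\end{equation}

\begin{lem}\label{expand}
Let $M(h)=\int\bar f_h^2-2\int f\bar f_h$. Then
\begin{equation}\label{cv}
\CV_n(h)=M(h)+\int D_{n,h}^2-2P_nD_{n,h}+O(r_n).
\end{equation}
Moreover,
\begin{equation}\label{means}
\|\bar f_h^{w_k}\|_1=o(1),\qquad P_n\bar f_h^{w_k}=o(1),\qquad P_nf^{v_k}_{n,h}=\|f\|_2^2+o(1).
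\end{equation}
\end{lem}
\pf The function $\xi_n(y)=(P_n-P)f(\cdot+y)$ is an average of bounded, centered, i.i.d.\ elements of $L_2(\R^d)$. Thus $\E\|\xi_n\|_2\le\|f\|_2/\sqrt n$, and the bounded differences inequality gives $\|\xi_n\|_2=O(\sqrt{\log n/n})$. By the Cauchy--Schwarz inequality, simultaneously for all $g$,
\begin{equation}\label{lin}
|(P_n-P)\bar f^g_h|=\Big|\int g_h\xi_n\Big|\le\|g\|_2\,O(r_n).
\end{equation}
Since $K$ is symmetric, we get in the same way $\int\bar f_hD_{n,h}=\int(K_h*K_h)\xi_n=O(r_n)$. Adding the diagonal terms to the double sum in $\CV_n$ gives
$$\CV_n(h)=\int f_{n,h}^2-2P_nf_{n,h}+O(1/nh).$$
Substituting $f_{n,h}=\bar f_h+D_{n,h}$ now proves (\ref{cv}).

By continuity of translation in $L_1$, we have $\|\bar f^g_h-f\int g\|_1=o(1)$ for $g=v_k$ and $g=w_k$. Here $\int v_k=1$, while $\int w_k\to0$ by the Riemann--Lebesgue lemma, because $m_k/k\to\infty$. Both functions have $L_2$-norm $O(k^{d/2})=o(1/r_n)$. So (\ref{means}) follows from (\ref{lin}), (\ref{bdd}) and the boundedness of $f$.\cqfd

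The next lemma is the main step. A change of bandwidth that is too small to affect $S_{k-1}$ brings $w_k$ into resonance with the sample. In (\ref{cv}) this gains a term of order $\gamma_k$ at a cost of smaller order.

\begin{lem}\label{reson}
We have $\ \min_{I_n}\CV_n\le\min_{I_n}M-c_0\gamma_k\big(\|f\|_2^2-o(1)\big)$.
\end{lem}
\pf Let $h_n$ be a non-random minimizer of $M$ on $I_n$. Let $J_n\subset I_n$ be an interval of length $\rho_k$ with endpoint $h_n$. Its image under $h\mapsto m_kh^{-1/d}$ has length at least $m_k\rho_k/d\ge R_n+1$. Thus, for large $n$, there is a random $h'\in J_n$ such that $s=m_kh'^{-1/d}$ is an integer as in Lemma \ref{align}. Separating the pairs in which one observation has norm greater than $n$, we obtain
\begin{align*}
P_nf^{w_k}_{n,h'}&=\frac1{n^2}\sum_{i,j}(v_k)_{h'}(X_i-X_j)\cos\big(2\pi s(X_i^{(1)}-X_j^{(1)})\big)\\
&\ge\tfrac12P_nf^{v_k}_{n,h'}-3P_n\{|x|>n\}\,\|f^{v_k}_{n,h'}\|_\infty.
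\end{align*}
Since $P_n\{|x|>n\}\to0$, (\ref{bdd}) and (\ref{means}) yield
\begin{equation}\label{gain}
P_nD^{w_k}_{n,h'}\ge\tfrac12\|f\|_2^2-o(1).
\end{equation}

Write $K=c_0(S_{k-1}+\gamma_kw_k+T_k)$, where $|T_k|\le\theta_kw$. By Lemma \ref{entropy}, we can apply Lemma \ref{basic} to $S_{k-1}$ with constants independent of $k$. We do so at the non-random bandwidth $h_n$, with $\psi\equiv1$ and $\ell=\log n$. Together with the Borel--Cantelli lemma and (\ref{freeze}), this gives
$$\|D^{S_{k-1}}_{n,h'}\|_\infty\le\|D^{S_{k-1}}_{n,h_n}\|_\infty+2/n=O(r_n).$$
The $L_1$-norm of $D^{S_{k-1}}_{n,h'}$ is at most $3$. Furthermore,
$$|D^{w_k}_{n,h'}|\le f^{v_k}_{n,h'}+\bar f^{v_k}_{h'},\qquad|D^{T_k}_{n,h'}|\le\theta_k\big(f^w_{n,h'}+\bar f^w_{h'}\big).$$
By (\ref{bdd}), these two functions are $O(1)$ and $O(\theta_k)$, respectively, in both $L_1$ and $L_\infty$. Using (\ref{theta}) and (\ref{gain}), we conclude that
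$$\int D_{n,h'}^2=O(r_n+\gamma_k^2)=o(\gamma_k),\qquad2P_nD_{n,h'}\ge c_0\gamma_k\big(\|f\|_2^2-o(1)\big).$$
Finally, the same decomposition of $K$, together with (\ref{freeze}) and (\ref{means}), shows that
$$|M(h')-M(h_n)|\le2\|f\|_\infty\|\bar f_{h'}-\bar f_{h_n}\|_1\le C\big(1/n+o(\gamma_k)+\theta_k\big)=o(\gamma_k).$$
The lemma follows from (\ref{cv}) at $h=h'$.\cqfd

On the other hand, (\ref{cv}) implies $\CV_n(\hat h_n)\ge\min_{I_n}M-2P_nD_{n,\hat h_n}-O(r_n)$. Comparing this with Lemma \ref{reson}, we find that eventually
\begin{equation}\label{key}
P_nD_{n,\hat h_n}\ge c\gamma_k.
\end{equation}
By (\ref{slow}), this proves the first limit in the theorem. The weighted statement follows, since $X_i\in B_f$ almost surely and $\inf\psi>0$.

It remains to bound the $L_2$-norm from below. Write $h=\hat h_n$ and $D=D_{n,h}$, and use the Fourier transform $\widehat g(\omega)=\int e^{2\pi i\omega\cdot x}g(x)\,dx$. For any $\omega_0$, the convolution of $P_n$ with $x\mapsto h^{-1}w(x/h^{1/d})e^{-2\pi i\omega_0\cdot x}$ is bounded in modulus by $f^w_{n,h}$. Plancherel's theorem and (\ref{bdd}) therefore give
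$$\int|\widehat w(h^{1/d}(\omega-\omega_0))|^2\,|\widehat P_n(\omega)|^2\,d\omega\le\|f^w_{n,h}\|_2^2\le C.$$
Since $\widehat w\ge1/2$ near the origin, the cubes $E_z=h^{-1/d}(z+[0,1)^d)$, $z\in\mathbb Z^d$, satisfy
\begin{equation}\label{sieve}
\int_{E_z}\big(|\widehat P_n|^2+|\widehat f\,|^2\big)\le C.
\end{equation}

For $R\ge2$, let $\Omega$ be the set of $z\in\mathbb Z^d$ within distance $R$ of one of the points $0,\pm m_1e_1,\ldots,\pm m_ke_1$, where $e_1$ is the first unit vector. Then $\#\Omega\le CkR^d$. The function $\widehat w_j$ is the average of the two functions $\widehat w((\cdot\pm m_je_1)/j)$, and $|\widehat w(\omega)|\le C(1+|\omega|)^{-2d}$. Hence $\widehat K$ is integrable, and
$$\sum_{z\notin\Omega}\ \sup_{z+[0,1)^d}|\widehat K|\le CR^{-d}\Big(1+\sum_{j\le k}j^{2d}\gamma_j\Big)+C\sum_{j>k}j^d\gamma_j\le C(R^{-d}+\theta_k).$$
By Fourier inversion, $P_nD=\int\widehat D\,\overline{\widehat P_n}$, where $\widehat D(\omega)=\widehat K(h^{1/d}\omega)(\widehat P_n-\widehat f\,)(\omega)$. Apply the Cauchy--Schwarz inequality once on $\bigcup_{z\in\Omega}E_z$ and once on each remaining cube. With (\ref{key}) and (\ref{sieve}), we get
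$$c\gamma_k\le C\sqrt{kR^d}\,\|D\|_2+C(R^{-d}+\theta_k).$$
For $R^d=k/\gamma_k$ the last term is $o(\gamma_k)$, and so $\|D\|_2^2\ge c\gamma_k^3/k^2$. Since $k^2\gamma_k\to0$, (\ref{slow}) gives $\|D\|_2^2/\delta_n\to\infty$.\cqfd

\section{Proof of Theorem 1.3}

We add one requirement to step 3 of the construction. Fix $h\ne h'$ and let $m_k\to\infty$, which affects neither $\gamma_k$ nor $S_{k-1}$. By the Riemann--Lebesgue lemma,
\begin{equation}\label{sep}
\int\Big(S_k(x/h^{1/d})-S_k(x/h'^{1/d})\Big)^2dx
\end{equation}
converges to the corresponding integral for $S_{k-1}$ plus $\gamma_k^2\|v_k\|_2^2(h+h')/2$. We may therefore choose $m_k$ so large that (\ref{sep}) is at least $\gamma_k^2\|w\|_2^2(h+h')/4$ for all distinct $h,h'$ in the finite set $\bigcup_{n\le n_k}\hc_n$.

Consider large $n$ with $\delta_n\ell_n\ge\log n$. Then $\ell_n=\log\#\hc_n$. At most $2\log n$ dyadic intervals cover $[a_n,b_n]$, so some interval $[h^*,2h^*]$ with $h^*\ge a_n$ contains at least $e^{\ell_n/2}$ points of $\hc_n$. Let $\gc'$ be the class of functions $K((\cdot-t)/h^{1/d})$ indexed by these points. We have $|S_\infty-S_k|\le\theta_kw$ with $\theta_k=o(\gamma_k)$, and $f\ge f(t)/2$ near $t$. Our choice of $m_k$ thus implies that, for some $c_1>0$,
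$$P(g-g')^2\ge v:=c_1\gamma_k^2h^*\quad\textrm{for distinct }g,g'\in\gc'.$$
Also, $Pg\le Ch^*$ and $Pg^2\le Ch^*$ on $\gc'$.

Put $\kappa=\|K\|_\infty$ and $\ell=\min\{\ell_n/2,\,nv/(16\kappa^2)\}$. By (\ref{slow}), we have $\gamma_k^2\ell_n\ge\delta_n^{-1/2}\log n$ and $\gamma_k^2nv\ge c_1na_n/\log n$. Consequently
\begin{equation}\label{big}
\gamma_k^2\ell/\log n\longrightarrow\infty.
\end{equation}
Choose $\gc\subset\gc'$ with $N=\lfloor e^\ell\rfloor$ elements. By Chernoff's bound, for distinct $g,g'\in\gc$,
$$\PP\Big\{\sum_{i=1}^n(g-g')^2(X_i)<nv/2\Big\}\le\exp\Big(-\frac{nv}{8\kappa^2}\Big)\le N^{-2}.$$
So with probability at least $1/2$, the vectors $(g(X_i))_{i\le n}$, $g\in\gc$, are at mutual Euclidean distance at least $\sqrt{nv/2}$.

We now use Sudakov minoration for Bernoulli processes \cite[Section 6.4]{Tal}. It states that if $N$ vectors $y\in\R^n$ have coordinates bounded by $b$ and mutual Euclidean distances at least $a$, then for independent random signs $\varepsilon_i$ and a universal $c>0$,
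$$\E\max_y\sum_{i=1}^n\varepsilon_iy_i\ge c\min\{a\sqrt{\log N},\,a^2/b\}.$$
Applying this conditionally on the sample gives $\E\max_{g\in\gc}|\sum_i\varepsilon_ig(X_i)|\ge c\sqrt{nv\ell}$. Let $Z=\max_{g\in\gc}n|P_ng-Pg|$. By the symmetrization inequality and (\ref{big}),
$$\E Z\ge\frac12\E\max_{g\in\gc}\Big|\sum_{i=1}^n\varepsilon_i(g(X_i)-Pg)\Big|\ge c\sqrt{nv\ell}-C\sqrt n\,h^*\ge c\gamma_k\sqrt{nh^*\ell}.$$
Apply (\ref{tal}) with $x=2\log n$. Its term $\sqrt{n\sigma^2x}+Ux$ is $O(\sqrt{nh^*\log n})$, which is $o(\E Z)$ by (\ref{big}). Hence almost surely, for all large $n$ under consideration,
$$Z\ge\E Z/4\ge c\gamma_k^2\sqrt{nh^*\min\{\ell_n,nh^*\}}.$$
Now $Z=nh|D_{n,h}(t)|$ for some $h\in\hc_n\cap[h^*,2h^*]$, and $\gamma_k^2/\delta_n\to\infty$. This proves the theorem.\cqfd

\noindent{\bf Proof of Corollary \ref{cor}.} Sufficiency is Theorem \ref{th1}(a). If the condition fails, we may pass to finite subsets of the $\hc_n$ for which $\ell_n/\log n\to\infty$ along a subsequence. Choose $\delta_n\to0$ so that $\delta_n=(\log n/\ell_n)^{1/3}\vee(1/\log n)$ on this subsequence, and fix $t\in B_f$. For the kernel of Theorem \ref{th3}, almost surely and eventually along the subsequence, the supremum in the corollary is at least
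$$\psi(t)\,\delta_n\sqrt{\min\{na_n,\ell_n\}/\log n},$$
which tends to infinity.\cqfd

\section{Proof of Theorem 1.4}

Let $\Lambda(x)=\sum_j\cosh x^{(j)}$. Since $|\sinh|\le\cosh$, we have
$$|\Lambda(y)-\Lambda(x)|\le(e^{|x-y|}-1)\Lambda(x).$$
This gives $(A.ii)$ with $h_0=\log(1+\delta)$. It also gives $(A.iii)$, because $\psi(x)\le h^{-r}$ implies $\Lambda(x)=O(|\log h|)$. Condition $(A.i)$ is clear. For $2/(1-\alpha)<p<1/\beta$ we have $\E\psi^p(X)=\int f^{1-\beta p}<\infty$, so (\ref{T1}) and (\ref{T2}) follow from Markov's inequality.

Fix $n$ and $h$, and let $V$ have density $K$. By symmetry we may assume that $W=-h^{1/d}V^{(1)}$ is not essentially bounded. Let $F$ be the event that $\psi D_{n,h}$ is essentially bounded, and suppose that $\PP(F)>0$. We first show that $W$ has all exponential moments, and then that it is bounded.

Let $\chi$ and $\varphi$ be the characteristic functions of $W$ and $X^{(1)}$, and let $\varphi_n$ be the empirical version of $\varphi$. For real $z$,
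\begin{equation}\label{cf}
\int e^{izt^{(1)}}D_{n,h}(t)\,dt=\chi(z)\big(\varphi_n(z)-\varphi(z)\big).
\end{equation}
On $F$, the function $|D_{n,h}|$ is bounded almost everywhere by a multiple of $f^\beta$, so the left side extends to an entire function. The function $\varphi_n-\varphi$ is entire and not identically zero. Thus $\chi$ has a meromorphic extension, which is unique and hence non-random.

Suppose that $z_0$ is a pole of $\chi$. Then $z_0\ne0$, since $\chi$ is bounded on the real line, and $\varphi_n(z_0)=\varphi(z_0)$ throughout $F$. Given $X_2,\ldots,X_n$, this equation leaves only countably many values for $X_1^{(1)}$. It therefore has probability zero, contrary to $\PP(F)>0$. So $\chi$ is entire, which implies that $\E e^{uW}<\infty$ for all real $u$ (see \cite[Chapter 7]{Luk}).

Put $m(u)=\E e^{uX^{(1)}}\ge1$, let $m_n$ be its empirical version, and set $r=\log(2/\beta)$. For $s\ge r$ we have $\beta\cosh s\ge e^{s-r}\ge\cosh(s-r)$. Splitting the integral at $r$, we get for $u\ge1$,
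$$\int_\R e^{us-\beta\cosh s}\,ds\le e^{ur}\Big(1+\int_0^\infty e^{us-\cosh s}\,ds\Big)\le Ce^{ur}m(u).$$
The symmetric bound holds for $u\le-1$. On $F$, (\ref{cf}) at $z=-iu$ therefore gives
$$\E e^{uW}\,|m_n(u)-m(u)|=O\big(e^{r|u|}m(u)\big),\quad|u|\to\infty.$$
The sample is finite and $f$ is positive everywhere, so $m_n(u)/m(u)\to0$. It follows that $\E e^{uW}=O(e^{r|u|})$, and hence $|W|\le r$ almost surely. This contradiction shows that $\PP(F)=0$.\cqfd

\end{document}
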